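# A Short Proof of Dennis's Convergence Theorem for Powell's Symmetric Update

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Update methods seek a zero of $F:\mathbb R^N\to\mathbb R^N$ by the iteration

$$x_{n+1}=x_n-A_n^{-1}F(x_n), \tag{1}$$

in which the matrices $A_n$ are built from differences of values of $F$. To minimize a function $f$ one takes $F=\nabla f$, and it is then natural to keep the matrices symmetric, as the update of Powell (1970) does.

Dennis (1971c, Theorem 4.2) proved that Powell's method converges under hypotheses of Kantorovich type, which do not assume that a stationary point exists. Let $K$ be a Lipschitz constant for $f''$, and let $\beta$, $\eta$ and $\delta$ bound the initial inverse, the first step and the error in the initial Hessian approximation. Dennis requires that

$$3\beta\delta<1,\qquad h=\frac{\beta K\eta}{(1-3\beta\delta)^2}\le\frac1{10},$$

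and that the domain contain a certain ball about $x_0$. The matrix may be held fixed for arbitrary stretches of the iteration. His proof estimates the error after one update and then calls on a general theorem from Dennis (1971b), which rests on comparison with a scalar majorizing sequence.

We give a self-contained proof that needs no such sequence. The idea is that each step lowers the residual $\|A_0^{-1}F(x_n)\|$ by at least an amount determined by its length and the distance already travelled. The initial residual is too small to pay for a path that leaves the ball. Hence the path has finite length, and the iterates converge.

The proof consists of Section 2 and Lemma 4.1. It allows $h\le 1/6$ and needs a smaller ball. It also gives Dennis's general theorem and his theorem on Broyden's method. The radius printed in his Theorem 4.2 contains a misprint, and we use the radius that his proof produces (see Section 6).

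## 2. A general theorem

In this section $\|\cdot\|$ is any norm on $\mathbb R^N$, or the induced matrix norm. The open and closed balls are $N(x_0,r)$ and $\bar N(x_0,r)$. For iteration (1) we write

$$\sigma_n=\|x_{n+1}-x_n\|,\qquad \ell_n=\sigma_0+\dots+\sigma_{n-1},\qquad \ell_0=0 .$$

We take $K>0$ and $\eta>0$ throughout. (If $\eta=0$, then $x_0$ is already a zero.)

**2.1 Definition.** For a convex set $D$, we write $F'\in \mathrm{Lip}_K D$ if $F$ is differentiable on $D$ and $\|F'(x)-F'(y)\|\le K\|x-y\|$ there.

Both $F$ and $F'$ then extend continuously to the closure of $D$. Values at boundary points are understood in this sense.

**2.2 Definition.** An *update rule* on a set $\mathcal M$ of matrices assigns to $A\in\mathcal M$ and $x,x'\in D$ a matrix $A^*\in\mathcal M$, called the update of $A$ from $x$ to $x'$. We put $A^*=A$ if $x'=x$.

The initial matrix $A_0\in\mathcal M$ is *available* at step $0$. If $A$ is available at step $k<n$, then both $A$ and its update from $x_k$ to $x_n$ are available at step $n$. Iteration (1) *with arbitrary recalculation* takes for $A_n$ any matrix available at step $n$.

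This includes Dennis's recalculation sequences, in which each step either keeps the matrix in use or replaces it by an updated one. The update may span the last step or the whole stretch since the last replacement. Updates may also be accumulated at every step and used only occasionally.

**2.3 Lemma.** *Let $F'\in\mathrm{Lip}_K D$, let $x$ and $x'=x+s$ lie in the closure of $D$, and put $J=J(x,x')=\int_0^1F'(x+\tau s)\,d\tau$. Then*

$$F(x')-F(x)=Js,\qquad \|J-F'(x)\|\le\tfrac K2\|s\|,\qquad \|J-F'(x')\|\le\tfrac K2\|s\|. \tag{2}$$

*Proof.* Integrate the derivative and the Lipschitz inequality along the segment. Boundary points follow by continuity. ∎

The next result is the convergence assertion of Theorem 2.4 in Dennis (1971c). Its uniqueness assertion is not needed for the update methods, and we prove it in Section 5.

**2.4 Theorem.** *Let $F'\in\mathrm{Lip}_K D$ and $x_0\in D$. Let $A_0$ have an inverse $H_0$, with*

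$$\|H_0\|\le\beta,\qquad \|H_0F(x_0)\|\le\eta,\qquad \|A_0-F'(x_0)\|\le\delta_0 .$$

*Given $\delta,\gamma\ge0$, put $a=1-\beta\delta_0-2\beta\delta$ and $b=\beta(2\gamma+K)$. Suppose that*

$$a>0,\qquad 2b\eta\le a^2,\qquad N(x_0,r)\subset D,\quad\text{where } r=\frac{a-\sqrt{a^2-2b\eta}}{b}.$$

*Suppose also that, whenever $n\ge1$ and $x_0,\dots,x_n$ lie in $N(x_0,r)$, the matrix $A_n$ is defined and*

$$\|A_n-F'(x_n)\|\le\delta+\gamma\ell_n. \tag{3}$$

*Then every $A_n$ is nonsingular, and the iterates (1) remain in $N(x_0,r)$ and converge to a zero $x^*\in\bar N(x_0,r)$ of $F$.*

*Proof.* The function $w(t)=a-bt$ is positive and strictly decreasing on $[0,r)$, and $\int_0^r w=\eta$. Put $\rho_n=\|H_0F(x_n)\|$ and $e_n=\|A_n-F'(x_n)\|$. We show by induction that

$$\ell_n<r\qquad\text{and}\qquad \rho_n\le\int_{\ell_n}^r w. \tag{4}$$

This holds for $n=0$. Assume it for $n$, so that $x_0,\dots,x_n\in N(x_0,r)$.

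*The next step exists.* If $n\ge1$, comparison with $F'(x_n)$ and $F'(x_0)$ gives

$$\beta\|A_n-A_0\|+\beta e_n\le\beta(2e_n+K\ell_n+\delta_0)\le1-w(\ell_n).$$

If $n=0$, the left side is at most $\beta\delta_0\le 1-w(0)$. Since $H_0A_n=I+H_0(A_n-A_0)$, in both cases

$$\|H_0A_nz\|\ge\bigl(w(\ell_n)+\beta e_n\bigr)\|z\|\qquad\text{for all }z. \tag{5}$$

Thus $A_n$ is nonsingular, and $z=x_{n+1}-x_n$ gives

$$\bigl(w(\ell_n)+\beta e_n\bigr)\sigma_n\le\rho_n. \tag{6}$$

*It stays in the ball.* By (6) and (4), $w(\ell_n)\sigma_n\le\int_{\ell_n}^r w<w(\ell_n)(r-\ell_n)$. Hence $\ell_{n+1}<r$.

*It lowers the residual.* By (1) and (2), $F(x_{n+1})=\bigl(J(x_n,x_{n+1})-A_n\bigr)(x_{n+1}-x_n)$. Using (2), $\beta K\le b$ and then (6), we obtain

$$\rho_{n+1}\le\beta e_n\sigma_n+\tfrac b2\sigma_n^2\le\rho_n-w(\ell_n)\sigma_n+\tfrac b2\sigma_n^2=\rho_n-\int_{\ell_n}^{\ell_{n+1}}w. \tag{7}$$

This completes the induction.

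Now $\sum\sigma_n\le r$, so the iterates converge to some $x^*\in\bar N(x_0,r)$. The $e_n$ are bounded by (3), so the first inequality in (7) gives $\rho_n\to0$. Hence $F(x^*)=0$. ∎

For the applications we assume

$$\|A_0^{-1}\|\le\beta,\qquad \|A_0^{-1}F(x_0)\|\le\eta,\qquad \|A_0-F'(x_0)\|\le\delta,\qquad 3\beta\delta<1. \tag{8}$$

With $h=\beta K\eta/(1-3\beta\delta)^2$ and $0<c\le 1/(2h)$, define

$$R_c=\frac{1-\sqrt{1-2ch}}{c\beta K}\,(1-3\beta\delta)=\frac{2\eta}{(1-3\beta\delta)\bigl(1+\sqrt{1-2ch}\bigr)}.$$

The second form shows that $R_c$ increases strictly with $c$.

**2.5 Corollary.** *Let $F'\in\mathrm{Lip}_K D$, and let an update rule satisfy*

$$\|A^*-F'(x')\|\le\|A-F'(x)\|+K\|x'-x\| \tag{9}$$

*for all $A\in\mathcal M$ and $x,x'\in D$. Suppose that $x_0\in D$ and $A_0\in\mathcal M$ satisfy (8), that $h\le1/6$, and that $N(x_0,R_3)\subset D$. Then (1) with arbitrary recalculation is well defined and converges to a zero of $F$ in $\bar N(x_0,R_3)$.*

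*Proof.* Let $k<n$, and let $A$ be within $\delta+K\ell_k$ of $F'(x_k)$. By the Lipschitz condition and (9), both $A$ and its update from $x_k$ to $x_n$ are within

$$\delta+K\ell_k+K\|x_n-x_k\|\le\delta+K\ell_n$$

of $F'(x_n)$. By induction, every matrix available at step $n$ satisfies (3) with $\gamma=K$, as long as the iterates lie in $D$. Apply Theorem 2.4 with $\delta_0=\delta$, so that $a=1-3\beta\delta$, $b=3\beta K$ and $r=R_3$. ∎

## 3. Broyden's single rank method

In this section and the next, the norm is Euclidean. For distinct $x,x'\in D$ put

$$s=x'-x,\qquad y=F(x')-F(x),\qquad Q=\frac{ss^T}{\|s\|^2}.$$

The matrix $I-Q$ is an orthogonal projection, so $\|I-Q\|\le1$. The update of Broyden (1965) is

$$B^*=B+\frac{(y-Bs)s^T}{\|s\|^2}.$$

**3.1 Theorem.** *Let $F'\in\mathrm{Lip}_K D$ and $x_0\in D$. Assume (8), $h\le1/6$ and $N(x_0,R_3)\subset D$. Then Broyden's method with arbitrary recalculation is well defined and converges to a zero of $F$ in $\bar N(x_0,R_3)$.*

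*Proof.* Since $y=Js$, we have $B^*-J=(B-J)(I-Q)$. Hence $\|B^*-J\|\le\|B-J\|$, and (2) gives (9). Apply Corollary 2.5. ∎

This contains Theorem 3.3 of Dennis (1971c), which assumes $h\le1/8$ and whose proof gives the radius $R_4$.

## 4. The double rank formulae

Now let $F=\nabla f$. For symmetric $G$, put $\mu=y-Gs$. Powell's update is the symmetric matrix

$$G^*=G+\frac{\mu s^T+s\mu^T}{\|s\|^2}-\frac{(s^T\mu)\,ss^T}{\|s\|^4}. \tag{10}$$

Powell (1970) observed that, for a quadratic function, this update multiplies the error on both sides by a projection. His identity is all we need, because the update sees $f$ only through $y=Js$ and so treats it as a quadratic with Hessian $J$.

**4.1 Lemma.** *If $f''\in\mathrm{Lip}_K D$, then (10) satisfies (9) on the set of symmetric matrices.*

*Proof.* The matrix $E=G-J$ is symmetric, and $\mu=-Es$. Therefore

$$G^*-J=E-EQ-QE+QEQ=(I-Q)E(I-Q),$$

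and $\|G^*-J\|\le\|G-J\|$. By (2),

$$\|G^*-f''(x')\|\le\|G-J\|+\tfrac K2\|s\|\le\|G-f''(x)\|+K\|s\|.\qquad∎$$

**4.2 Theorem.** *Let $f''\in\mathrm{Lip}_K D$ and $x_0\in D$. Let $G_0$ be symmetric and nonsingular, with*

$$\|G_0^{-1}\|\le\beta,\qquad\|G_0^{-1}\nabla f(x_0)\|\le\eta,\qquad\|G_0-f''(x_0)\|\le\delta,\qquad3\beta\delta<1 .$$

*If $h\le1/6$ and $N(x_0,R_3)\subset D$, then Powell's method with arbitrary recalculation is well defined and converges to a point $x^*\in\bar N(x_0,R_3)$ with $\nabla f(x^*)=0$.*

*In particular, this holds under Dennis's hypotheses $h\le1/10$ and $N(x_0,R_5)\subset D$. In that case $x^*$ lies in the open ball $N(x_0,R_5)$.*

*Proof.* Apply Corollary 2.5 and Lemma 4.1. The last assertion follows from $R_3<R_5$. ∎

**4.3 Remark.** The calculation in Lemma 4.1 also covers Dennis's whole class of double rank formulae,

$$G^*=G+\frac{\mu u^T+u\mu^T}{u^Ts}-\frac{(s^T\mu)\,uu^T}{(u^Ts)^2},\qquad u^Ts\ne0,$$

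where $u=Gd$ in his notation. Put $P=I-su^T/(u^Ts)$ and $q=\|u\|\|s\|/|u^Ts|$. Substituting $\mu=-Es$ gives $G^*-J=P^TEP$.

To see that $\|P\|\le q$, let $z=Pv$. Then $v-z$ is a multiple of $s$, and $z\perp u$. These two facts, with Bessel's inequality, give in turn

$$\|v\|^2\ge\|z\|^2-\frac{(z^Ts)^2}{\|s\|^2}\ge\frac{\|z\|^2}{q^2}.$$

It now follows from (2) that

$$\|G^*-f''(x')\|\le q^2\|G-f''(x)\|+\tfrac K2(1+q^2)\|s\|.$$

This implies estimate 4.1 of Dennis (1971c), which has $2+q+q^2$ in place of $1+q^2$.

## 5. Uniqueness of the zero

We now prove the remaining assertions of Dennis's general theorem. Nothing above depends on this section.

**5.1 Theorem.** *Under the hypotheses of Theorem 2.4, put*

$$h'=\frac{\beta K\eta}{(1-\beta\delta_0)^2},\qquad r_\pm=\frac{1\pm\sqrt{1-2h'}}{\beta K}\,(1-\beta\delta_0).$$

*Then $x^*$ lies in $\bar N(x_0,r_-)$ and is the only zero of $F$ there. If $h'<1/2$, which is the case when $2b\eta<a^2$, then $F$ has no other zero in $D\cap N(x_0,r_+)$.*

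*Proof.* We first prove uniqueness in $\bar N(x_0,r)$. Let $\xi$ be a zero in this ball, and put $d_n=\|\xi-x_n\|$ and $m_n=w(\ell_n)+\beta e_n$. Since

$$A_n(\xi-x_{n+1})=\bigl(A_n-J(x_n,\xi)\bigr)(\xi-x_n),$$

(5) and (2) give

$$m_nd_{n+1}\le\beta e_nd_n+\tfrac b2d_n^2. \tag{11}$$

We claim that $d_n\le r-\ell_n$, which is true for $n=0$. Suppose that $d_n\le L=r-\ell_n$. By (6) and (4), $m_n\sigma_n\le w(\ell_n)L-\frac b2L^2$. Adding this to (11) gives $d_{n+1}+\sigma_n\le L$, which proves the claim.

It follows that $w(\ell_n)\ge b(r-\ell_n)\ge bd_n$, so (11) yields

$$bd_nd_{n+1}\le\beta e_n(d_n-d_{n+1})+\tfrac b2d_n^2.$$

The $e_n$ are bounded, and $d_n\to d=\|\xi-x^*\|$. Hence $bd^2\le\frac b2d^2$, and $\xi=x^*$.

Next, $r_\pm$ are the roots of $p(t)=\eta-(1-\beta\delta_0)t+\frac12\beta Kt^2$. They are real because $h'\le b\eta/a^2\le1/2$. Since $p(r)\le\eta-ar+\frac b2r^2=0$,

$$r_-\le r\le\frac ab\le\frac{1-\beta\delta_0}{\beta K}=\frac{r_-+r_+}2. \tag{12}$$

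Any zero $\xi$ in the closure of $D$ satisfies

$$\xi-x_0=-H_0F(x_0)+H_0\bigl(A_0-J(x_0,\xi)\bigr)(\xi-x_0).$$

Taking norms gives $p(\|\xi-x_0\|)\ge0$. So no zero has its distance from $x_0$ strictly between $r_-$ and $r_+$. Together with (12) and uniqueness in $\bar N(x_0,r)$, this proves both assertions. ∎

## 6. Discussion

**Earlier proofs.** The majorant method is set out in Ortega (1968), and Dennis (1971a, 1971b) applied it to update methods and other Newton-like methods. One constructs a scalar iteration, proves that it is well defined, increasing and convergent, and shows that its steps dominate those of (1). The single induction (4) replaces all of this. There is no need to predict the step lengths, because (7) accounts for whatever length a step turns out to have.

The closest argument we know is that of Ferreira and Svaiter (2012) for Newton's method. They use the sets on which $\|x-x_0\|\le t$ and the residual is at most the value of the Kantorovich quadratic at $t$. Our condition (4) has the same form. They advance $t$ by a scalar Newton iteration, which they analyze separately. We take $t$ to be the length actually travelled, which removes that iteration and is also the quantity that controls the matrix error in (3).

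Also for Newton's method, Argyros and Ren (2015) use telescoping majorizing series, and Ciarlet and Mardare (2012) avoid majorants in a version of the theorem with a single constant. The local theory of Broyden, Dennis and Moré (1973) covers Powell's update and gives superlinear convergence, but it assumes that a solution exists.

**Borrowed ideas.** Bounding the length of a path by the decrease of a function along it is familiar from Łojasiewicz's argument for gradient flows; see Absil, Mahony and Andrews (2005) for a discrete form. The projection identities for linear $F$ go back to Broyden (1970) and Powell (1970). Comparing an update with the mean Jacobian is a standard device in the later theory of secant methods; see Dennis and Schnabel (1979). We therefore claim no novelty for Lemma 4.1, although it is what improves $1/10$ to $1/6$. The contribution here is the proof of Theorem 2.4 and the resulting short, complete proof of Theorem 4.2.

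**The printed radii.** In Theorems 3.3 and 4.2 of Dennis (1971c), the radius contains $\sqrt{1-2h}$. The substitutions made in his proofs give $\sqrt{1-8h}$ and $\sqrt{1-10h}$ respectively, that is, the radii $R_4$ and $R_5$. In our copy the denominator $5\beta K$ in Theorem 4.2 also appears as $\delta\beta K$.

A correction is necessary. Take $f(x)=75x^2$ on $\mathbb R$, with

$$x_0=1,\qquad G_0=150,\qquad \beta=1/150,\qquad \eta=K=1,\qquad \delta=5.$$

The hypotheses of both theorems hold. Each printed radius, with either reading of the denominator, is at most $5/9$. Yet the only stationary point is at distance $1$ from $x_0$.

In his Theorem 2.4 we have likewise read the denominators of $h$ and $h'$ as $(1-2\beta\delta-\beta\delta_0)^2$ and $(1-\beta\delta_0)^2$, to agree with the factors in the radii stated there.
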